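# A Short Convergence Proof for Generalized Pattern Search with Adaptive Precision Function Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Polak and Wetter studied pattern search algorithms that replace the cost function by possibly discontinuous approximations whose error, uniformly on bounded sets, vanishes faster than the mesh size. Their main theorem assumes a continuously differentiable cost function, linear constraints, and search directions that conform to the constraints within a fixed radius. It states that every accumulation point of the iterates at which the mesh is refined is stationary.

We prove this theorem by examining one iteration inside one ball, using only continuity and the mean value theorem. The proof needs no generalized derivative, cosine measure, or subsequence with a fixed set of directions, and it treats interior and boundary points together. Compactness of level sets and rationality of the data are not used. Changing one step gives the results of Polak and Wetter on Clarke derivatives of locally Lipschitz cost functions along the search directions.

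Such accumulation points exist whenever the iterates are bounded. An example shows that the original level set assumption does not by itself guarantee their existence.

**Key words:** Generalized pattern search, adaptive precision, linear constraints, stationary points, Clarke's generalized directional derivative.

## 1 Introduction

A generalized pattern search (GPS) algorithm compares the cost at its current iterate with the cost at finitely many points of a mesh. It moves if one of these points is better, and refines the mesh otherwise. The method of Hooke and Jeeves [6] is an early example. Torczon [14] gave a common convergence theory for such methods, and Lewis and Torczon [10] carried it over to linear constraints by fitting the search directions to the nearby boundary. Audet and Dennis [1] shortened the analysis by concentrating on the iterations that refine the mesh. For unconstrained problems, evaluation errors of smaller order than the step length are treated by Kelley [7].

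Polak and Wetter [12] combined linear constraints with evaluations whose precision is tied to the mesh size. (See also [13]; all our statement numbers and comments refer to [12].) Their main result is Theorem 5.12, with Theorem 5.8 as its unconstrained case. For a continuously differentiable cost function and conforming directions, it asserts that the accumulation points of the refining iterates are stationary.

The shortest earlier arguments known to us follow one of two routes, both surveyed in [5].

The first route passes to a subsequence along which the search directions are fixed or convergent, and takes limits of difference quotients [1, 3, 12]. In [1, 12], this yields an inequality for Clarke's derivative, then the unconstrained theorem, and then, by a separate argument, the theorem at boundary points.

The second route bounds a measure of stationarity at each refining iterate in terms of the step length [8, 9]; see [4, Lemma 3.2] for inexact evaluations without constraints. It gives quantitative information, but needs a uniform bound on the cosine measure of the directions. With constraints, it also needs the cones determined by the nearly active constraints at each iterate.

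In this paper we make all geometric decisions once, at the accumulation point $x^*$. Only finitely many of the available directions can be feasible descent directions at $x^*$, so they all descend at a common rate on one ball. A late refining iteration near $x^*$ therefore uses none of them. But the directions of that one iteration include generators of the tangent cone at $x^*$, so $x^*$ is stationary. This removes the passage to the limit and the case distinction of the first route, and the geometric estimates of the second.

The ingredients are classical. Excluding an accumulation point by locally uniform descent is the principle of Polak's algorithm models [11]. The observation that short steps succeed away from stationary points underlies [14, 10]. The closest earlier work is [1, 12], from which we take the notions of refining subsequence and conformity. Our contribution is the shorter argument. It gives no rate of convergence.

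We make explicit two conventions that the proofs in [12] use tacitly: the error bound eventually applies to the precision parameters that the algorithm selects, and the radius of conformity does not depend on the iteration. The theorem is false without either one (Remarks 4.3 and 5.6). Otherwise, each of our hypotheses is a hypothesis of [12].

## 2 Notation

1. We write $\mathbb N=\{0,1,\ldots\}$, and $\mathbb R^q_+$ for the vectors in $\mathbb R^q$ with positive components. Components carry superscripts, and vectors are compared componentwise.
2. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Balls are open and have finite positive radius.
3. For a matrix $D$, the expression $d\in D$ means that $d$ is a column of $D$.
4. A finite set of vectors *generates* the cone of its nonnegative linear combinations.
5. An *accumulation point* of $\{x_k\}_{k\in\mathbf K}$ is a limit of $x_k$ along an infinite subset of $\mathbf K$.

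## 3 Minimization Problem

We consider

$$
\min_{x\in\mathbf X}f(x),\qquad
\mathbf X\triangleq\{x\in\mathbb R^n\mid\langle a_i,x\rangle\le b_i,\ i=1,\ldots,m\},
\tag{1}
$$

where $f\colon\mathbb R^n\to\mathbb R$. The constraints $l\le Qx\le u$ of [12] take this form when each finite bound is listed separately, and $m=0$ gives $\mathbf X=\mathbb R^n$. Constraint $i$ is *active* at $x\in\mathbf X$ if $\langle a_i,x\rangle=b_i$.

The algorithm has access only to approximations $f_\epsilon\colon\mathbb R^n\to\mathbb R$, indexed by a precision parameter $\epsilon\in\mathbb R^q_+$. We assume no continuity of these approximations.

**Assumption 3.1 (Error Bound)** *There is a function $\varphi\colon\mathbb R^q_+\to\mathbb R_+$ with the following property. Each bounded set $\mathbf S\subset\mathbf X$ admits $\epsilon_{\mathbf S}\in\mathbb R^q_+$ and $C_{\mathbf S}>0$ such that*

$$
|f_\epsilon(x)-f(x)|\le C_{\mathbf S}\,\varphi(\epsilon)
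\qquad\text{for all }x\in\mathbf S,\ \epsilon\le\epsilon_{\mathbf S}.
\tag{2}
$$

□

## 4 Generalized Pattern Search Algorithms

### 4.1 Directions and Meshes

**Definition 4.1 (Direction Matrices, Mesh)** *Fix a* base direction matrix *$\widehat D\in\mathbb Q^{n\times p}$ whose columns generate $\mathbb R^n$. A* direction matrix *is a selection of columns of $\widehat D$ that still generates $\mathbb R^n$. For an initial point $x_0$ and a* mesh divider *$\Delta_k>0$, the* mesh *is*

$$
\mathbb M_k\triangleq\{x_0+\Delta_k\widehat Dz\mid z\in\mathbb N^p\}.
$$

□

### 4.2 The Model Algorithm

The following is Algorithm 4.10 of [12]. All choices in it may depend on the history of the computation.

**Algorithm 4.2 (Adaptive Precision GPS)**

**Data:** $x_0\in\mathbf X$; $\epsilon_0\in\mathbb R^q_+$; integers $r\ge2$ and $s_0\ge0$; the matrix $\widehat D$; and a map $\rho\colon\mathbb R_+\to\mathbb R^q_+$ such that

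$$
\varphi(\rho(\Delta))/\Delta\to0\quad\text{as }\Delta\to0,
\tag{3a}
$$

and, for each bounded $\mathbf S\subset\mathbf X$,

$$
\rho(\Delta)\le\epsilon_{\mathbf S}\quad\text{for all sufficiently small }\Delta.
\tag{3b}
$$

**Step 0:** Put $k=0$ and $\Delta_0=r^{-s_0}$.

**Step 1 (Global Search):** Choose a finite, possibly empty, set $\mathcal G_k\subset\mathbb M_k\cap\mathbf X$. If some $y\in\mathcal G_k$ has $f_{\epsilon_k}(y)<f_{\epsilon_k}(x_k)$, go to Step 3.

**Step 2 (Local Search):** Choose a direction matrix $D_k$, and search

$$
\mathcal L_k\triangleq\{x_k+\Delta_kd\mid d\in D_k\}\cap\mathbf X
$$

for a point $y$ with $f_{\epsilon_k}(y)<f_{\epsilon_k}(x_k)$. The search fails only if there is no such point.

**Step 3 (Parameter Update):** If such a $y$ was found in Step 1 or 2, put

$$
x_{k+1}=y,\qquad\Delta_{k+1}=\Delta_k,\qquad\epsilon_{k+1}=\epsilon_k.
$$

Otherwise, choose an integer $t_k\ge1$ and put

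$$
x_{k+1}=x_k,\qquad\Delta_{k+1}=r^{-t_k}\Delta_k,\qquad\epsilon_{k+1}=\rho(\Delta_{k+1}).
$$

**Step 4:** Increase $k$ by one and return to Step 1.

**Remark 4.3** Condition (3b) holds whenever $\rho(\Delta)\to0$ as $\Delta\to0$. It is not displayed in [12], but the proof of Theorem 5.6 there uses it when it applies (2) with $\epsilon=\epsilon_k$.

It cannot be omitted. On $\mathbf X=\mathbb R$, let $f(x)=x^2$, let $f_\epsilon=f$ for $\epsilon\le1$, and let $f_\epsilon(x)=(x-1)^2$ for $\epsilon>1$. Then (2) and (3a) hold with $\epsilon_{\mathbf S}=1$, $\varphi(\epsilon)=\min\{\epsilon,1/\epsilon\}$ and $\rho(\Delta)=1+\Delta^{-2}$. Started with $x_0=1$ and $\epsilon_0=2$, the algorithm refines the mesh forever at the nonstationary point $1$. □

## 5 Convergence Results

### 5.1 Refining Subsequences

**Definition 5.1 (Refining Subsequence)** *For a run of Algorithm 4.2, let $\mathbf K\triangleq\{k\mid\Delta_{k+1}<\Delta_k\}$ be the set of iterations at which both searches fail. The* refining subsequence *is $\{x_k\}_{k\in\mathbf K}$.* □

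The iterates are feasible and $\mathbf X$ is closed, so all accumulation points are feasible. The main theorem, here as in [12], takes an accumulation point of the refining subsequence as given. For completeness, we first give the standard lattice argument for its existence [14, 1, 12]. The proof of the main theorem does not use it.

**Proposition 5.2** *If the iterates of Algorithm 4.2 are bounded, then $\mathbf K$ is infinite and the refining subsequence has an accumulation point.*

*Proof.* Let $\ell$ be a common denominator of the entries of $\widehat D$. Each ratio $\Delta_k/\Delta_{k+1}$ is an integer, so $x_k\in x_0+(\Delta_k/\ell)\mathbb Z^n$ by induction. If $\mathbf K$ were finite, then from some iteration on, $\Delta_k$ and $\epsilon_k$ would be constant and $f_{\epsilon_k}(x_k)$ would decrease strictly. This would put infinitely many distinct points in a bounded part of one lattice. Hence $\mathbf K$ is infinite, and boundedness gives an accumulation point. □

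**Remark 5.3** Assumption 3.4 of [12] places all the level sets $\{x\in\mathbf X\mid f_{\epsilon_k}(x)\le f_{\epsilon_0}(x_0)\}$ in one compact set. If the iterates stay in these level sets, Proposition 5.2 applies. However, a change of precision can take an iterate out of them. As a result, Proposition 5.3 of [12], which asserts $\liminf\Delta_k=0$, can fail under that assumption alone.

For example, let $\mathbf X=\mathbb R$ and $f(x)=x/(1+x^2)$. Let $f_\epsilon$ agree with $f$ except that $f_\epsilon(2)=f(2)-\epsilon$. Use no global search, and take

$$
\varphi(\epsilon)=\epsilon,\quad\rho(\Delta)=\tfrac45\Delta^4,\quad x_0=2,\quad\epsilon_0=\tfrac45,\quad\Delta_0=1,\quad\widehat D=[1,-1],\quad r=2,\quad t_k=1.
$$

Then $f_{\epsilon_0}(x_0)=-2/5$, and all the level sets lie in $[-2,2]$. Iteration $0$ fails, so $\Delta_1=1/2$ and $\epsilon_1=1/20$. The values of $f_{\epsilon_1}$ at $3/2,\,2,\,5/2,\,3,\ldots$ are

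$$
\tfrac6{13}>\tfrac7{20}>\tfrac{10}{29}>\tfrac3{10}>\cdots.
$$

Thus every later iteration succeeds, $\Delta_k$ stays at $1/2$, and $x_k\to\infty$. □

### 5.2 Unconstrained and Linearly Constrained Minimization

**Definition 5.4 (Tangent and Normal Cone)** *For $z\in\mathbf X$, the* tangent cone *$\mathbf T_{\mathbf X}(z)$ is the closure of $\{\mu(x-z)\mid\mu\ge0,\ x\in\mathbf X\}$. The* normal cone *$\mathbf N_{\mathbf X}(z)$ consists of the vectors $v$ with $\langle v,t\rangle\le0$ for all $t\in\mathbf T_{\mathbf X}(z)$.* □

If constraint $i$ is active at $z$, then $\langle a_i,x-z\rangle\le0$ for all $x\in\mathbf X$, and so

$$
\langle a_i,t\rangle\le0\qquad\text{for all }t\in\mathbf T_{\mathbf X}(z).
\tag{4}
$$

**Definition 5.5 (Conformity)** *The direction matrices* conform *to $\mathbf X$ if there are $\eta>0$ and $k^*\in\mathbb N$ with the following property. For each $D_k$ with $k>k^*$, and each $z\in\mathbf X$ with $\|z-x_k\|<\eta$, the columns of $D_k$ that lie in $\mathbf T_{\mathbf X}(z)$ generate $\mathbf T_{\mathbf X}(z)$.* □

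**Remark 5.6** In [12], the condition is imposed only at boundary points $z$. This is equivalent, because at interior points the tangent cone is $\mathbb R^n$, which every direction matrix generates.

The radius $\eta$ must be independent of $k$, or the condition would be void for every run that avoids the boundary. For example, minimize $(x^1+2)^2+(x^2+2)^2$ subject to $x^1+x^2\ge0$, starting at $(4/3,-1)$. Use exact values, the signed coordinate directions, $\Delta_0=1$, $r=2$, and no global search. The steps are dyadic, so the boundary is never reached. Accepted steps only lower the coordinates, by at most $1/3$ in total. By Proposition 5.2, the refining subsequence has an accumulation point. That point has $x^1\ge1$, whereas the only stationary point is the origin. □

We can now prove Theorems 5.8 and 5.12 of [12].

**Theorem 5.7 (Stationarity of Accumulation Points)** *Let Assumption 3.1 hold, let $f$ be continuously differentiable, and consider a run of Algorithm 4.2 whose direction matrices conform to $\mathbf X$. Then every accumulation point $x^*$ of the refining subsequence satisfies*

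$$
\langle\nabla f(x^*),t\rangle\ge0\qquad\text{for all }t\in\mathbf T_{\mathbf X}(x^*),
\tag{5}
$$

*that is, $-\nabla f(x^*)\in\mathbf N_{\mathbf X}(x^*)$. If $\mathbf X=\mathbb R^n$, conformity is automatic and (5) says that $\nabla f(x^*)=0$.*

*Proof.* Call $d\in\widehat D$ a *descent column* if $d\in\mathbf T_{\mathbf X}(x^*)$ and $\langle\nabla f(x^*),d\rangle<0$. There are finitely many columns. Hence, by continuity of $\nabla f$ and the mean value theorem, there are $c>0$ and a ball $\mathbf B$ centered at $x^*$ such that every descent column $d$ satisfies

$$
f(x+\tau d)-f(x)\le-c\tau\qquad\text{whenever }\tau>0\text{ and }x,\,x+\tau d\in\mathbf B.
\tag{6}
$$

Shrink $\mathbf B$ so that the constraints that are inactive at $x^*$ hold throughout $\mathbf B$.

Since $x^*$ exists, $\mathbf K$ is infinite. Each $k\in\mathbf K$ at least halves the mesh divider, so $\Delta_k\to0$, and $\epsilon_k=\rho(\Delta_k)$ after the first refinement. By (2) and (3), every sufficiently large $k\in\mathbf K$ with $x_k$ sufficiently close to $x^*$ therefore satisfies

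$$
x_k\in\mathbf B,\qquad
x_k+\Delta_kd\in\mathbf B\ \text{ for all }d\in\widehat D,\qquad
|f_{\epsilon_k}-f|<\tfrac12c\Delta_k\ \text{ on }\mathbf B\cap\mathbf X.
\tag{7}
$$

For such a $k$, suppose that $D_k$ has a descent column $d$, and put $y=x_k+\Delta_kd$. The constraints that are inactive at $x^*$ hold at $y$ because $y\in\mathbf B$. The active ones hold at $y$ by (4), because they hold at $x_k$. Thus $y\in\mathcal L_k$, and (7) and (6) give

$$
f_{\epsilon_k}(y)-f_{\epsilon_k}(x_k)<f(y)-f(x_k)+c\Delta_k\le0.
\tag{8}
$$

This contradicts $k\in\mathbf K$, so $D_k$ has no descent column.

Take one such $k$ with $k>k^*$ and $\|x_k-x^*\|<\eta$. The columns of $D_k$ that lie in $\mathbf T_{\mathbf X}(x^*)$ generate this cone, and each has a nonnegative inner product with $\nabla f(x^*)$. This proves (5). □

In excluding descent columns, we used smoothness only to obtain (6), and we did not use conformity. The nonsmooth results therefore follow from the same argument.

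**Definition 5.8 (Clarke's Generalized Directional Derivative [2])** *For a locally Lipschitz function $f$,*

$$
\mathrm d^0f(x^*;d)\triangleq\limsup_{x\to x^*,\ \tau\downarrow0}\frac{f(x+\tau d)-f(x)}{\tau}.
\tag{9}
$$

□

**Corollary 5.9 (Lipschitz Cost Functions)** *Let Assumption 3.1 hold and let $f$ be locally Lipschitz. Consider a run of Algorithm 4.2 in which $x_k\to x^*$ along an infinite set $\mathbf K'\subset\mathbf K$. Let $d\in\widehat D$ lie in $\mathbf T_{\mathbf X}(x^*)$, and suppose that, for infinitely many $k\in\mathbf K'$, either $d\in D_k$ or $x_k+\Delta_kd\in\mathcal G_k$. Then $\mathrm d^0f(x^*;d)\ge0$.*

*Proof.* Suppose that $\mathrm d^0f(x^*;d)<-c<0$. Then $d\ne0$, and $x,\,x+\tau d\in\mathbf B$ implies $\tau\le\operatorname{diam}(\mathbf B)/\|d\|$. Hence (9) gives (6) for this $d$ on a sufficiently small ball $\mathbf B$ centered at $x^*$, on which the inactive constraints also hold. All large $k\in\mathbf K'$ satisfy (7). As before, $y=x_k+\Delta_kd$ is then feasible and satisfies (8). For infinitely many of these $k$, the point $y$ belongs to $\mathcal G_k\cup\mathcal L_k$, which contradicts $k\in\mathbf K$. □

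For $\mathbf X=\mathbb R^n$, this is Theorem 5.6 of [12], where, as in the proof given there, $d$ recurs along a subsequence converging to $x^*$. Applied to the columns of a recurring set of generators of $\mathbf T_{\mathbf X}(x^*)$, it is Corollary 5.13 of [12].

## 6 Conclusion

For a continuously differentiable cost function, linear constraints, conforming directions, and errors of smaller order than the mesh divider, one late refining iteration near an accumulation point suffices to prove that the point is stationary. The same argument gives the known directional inequalities for locally Lipschitz cost functions. The lattice structure of the mesh is needed only for the separate question of existence, which it settles when the iterates are bounded.
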